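\documentclass[twocolumn]{autart}
\usepackage{amsmath,amsfonts,mathtools}
\usepackage{cite}

\let\b\mathbf
\let\bs\boldsymbol
\newcommand{\lo}[1]{\underline{a}_{#1}}
\newcommand{\up}[1]{\overline{a}_{#1}}
\newcommand{\gs}{\theta_\mathrm{gs}}
\newcommand{\tp}{\theta_\mathrm{p}}
\newcommand{\tr}{^\mathsf{T}}

\newtheorem{assump}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\newtheorem{subproblem}{Problem}[problem]
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\begin{document}

\begin{frontmatter}

\title{Safe Landing by Timing Alone: An Exact Path Governor for One-Sided Constraints and Its Sharp Price in Control Authority}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A path governor enforces safety by changing only the timing along a desired path. We determine what such a governor can achieve under actuator limits, when the tracking error does not depend on the timing and lagging along the path never harms safety. The path dynamics are a chain of integrators or a monotone nonlinear cascade of any order, with time-varying bounds on the last three levels that satisfy a compatibility condition. We prove that, among all timings that reach a given state at a given time, one lags behind all the others at every instant. This timing is independent of the safety constraints and is safe whenever any timing is. It yields the exact safe-arrival set and a least restrictive sampled governor for any number of constraints. A bound on any lower derivative can destroy the property. The result is applied to a thrust-vectored rocket model on a vertical path, with limits on thrust acceleration, pointing, jerk and snap, and with a finite-time horizontal law that uses a sufficiently small fraction $\sin\varphi$ of the authority. We obtain a necessary and sufficient landing test and the minimum-time timing over any terrain. If the terrain slope is at most $\cot\gs$ and the horizontal maneuver can be flown in free space, timing alone lands the vehicle whenever any controller could do so with the fraction $\sin(\gs-\varphi)$ of the authority. This factor is sharp, and no horizontal law that ignores the terrain and the vertical state guarantees more than $\sin\gs$.
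\end{abstract}

\end{frontmatter}

\section{Introduction}
A landing rocket must clear the terrain while its thrust stays within limits on magnitude, direction and rate of change. Optimal guidance treats these requirements together, by convex programming for a point mass \cite{Acikmese2007} and by local iterative methods for a rigid body \cite{Szmuk2018}. Recent analytical laws for the point mass handle ground avoidance under a thrust bound \cite{Nataf2026} or a pyramidal approach constraint \cite{Frenkel2026}.

Governors leave a stabilizing controller in place and act on its reference \cite{Garone2017}. Santos, Reis, Oliveira and Silvestre \cite{Santos2026} reduced this action to a single scalar, the progression along a landing path. They filter the highest derivative of the path parameter through an exponential control barrier function (ECBF) \cite{Nguyen2016} and demonstrate the method in flight. Their guarantee covers one constraint and unbounded inputs, and arrival is proved under hypotheses on the closed-loop solution. They leave open the joint enforcement of the glideslope, thrust and pointing constraints, and do not quantify the loss with respect to optimal guidance. This raises two questions about the architecture itself. From which states can \emph{some} timing complete the task within the actuator limits? How much is lost by acting on nothing but the timing?

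General tools answer the first question only in part. Joint feasibility of several barrier conditions can be characterized pointwise \cite{Mousavi2026}, but the resulting domain depends on the barrier gains. Backup methods \cite{Chen2021,Bastani2021,Agrawal2024} are recursively feasible, but certify only the states that the chosen backup maneuver can save. Hamilton-Jacobi methods \cite{Fisac2015} are exact, but require a partial differential equation for each set of constraints. Extremal inputs give exact safe sets for order-preserving systems \cite{Ghaemi2014}. However, a constant extremal input neither respects bounds on intermediate derivatives nor reaches a prescribed terminal state, and a landing requires both.

The closest mathematical results come from approximation theory. If only the highest derivative is bounded, the functions that interpolate given data lie between two perfect splines \cite{Gaffney1976,Micchelli1976,Goodman1978}. Constant bounds on the three highest derivatives appear in Rodov's work on Kolmogorov's problem on the real line \cite{Rodov1946}. In control, the Max-Min-Max structure of optimal point-mass landings is known under glideslope and pointing constraints \cite{Leparoux2022}, and time-optimal controls of fourth-order integrator chains can chatter, but only because of a velocity bound \cite{Wang2024}.

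We answer both questions for systems whose tracking error is independent of the timing and whose constraints are one-sided along the path. The main step is to show that the envelope property of perfect splines survives time-varying state constraints on two further levels, as well as nonlinear dynamics. There is then one backup maneuver that is best for all constraints at once. The contributions are the following.
\begin{enumerate}\renewcommand{\labelenumi}{(\roman{enumi})}
\item For monotone cascades of any order, with compatible bounds on the last three levels, one admissible progression lags behind all others (Theorem~\ref{thm:main}). This can fail if any lower derivative is bounded (Theorem~\ref{thm:sharp}). For one-sided constraints, it gives the exact safe-arrival set and a sampled governor that intervenes only when it must (Theorem~\ref{thm:governor}).
\item For the rocket model of \cite{Santos2026} on a vertical path, the limits on thrust acceleration, pointing, jerk and snap are exactly of this form. With a finite-time horizontal law that uses a small enough fraction $\sin\varphi$ of them, we obtain an exact landing test and the minimum-time progression over any terrain (Theorem~\ref{thm:landing}).
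\item Over terrain of slope at most $\cot\gs$, and if the horizontal maneuver can be flown in free space, timing alone matches every controller that has the fraction $\sin(\gs-\varphi)$ of the authority. This factor is sharp (Theorem~\ref{thm:price}).
\end{enumerate}
Unlike the governor of \cite{Santos2026}, ours is not given by a closed formula, and its safety test uses a prediction of the tracking error. We also use a different pre-stabilizing law. The results are theoretical, and no experiments are reported.

\subsection{Notation}
Vectors are written in bold, $\|\cdot\|$ is the Euclidean norm, and $\b{e}_3$ is the unit vector along gravity. The space $W^{k,\infty}$ consists of the functions with a Lipschitz derivative of order $k-1$, and bounds on their $k$-th derivative hold almost everywhere. A set $E\subset\mathbb{R}$ has measure $|E|$ and indicator $1_E$, and $(s)_+\coloneqq\max\{s,0\}$. The \emph{greatest element} of a set of functions, if it exists, is the member that is pointwise no smaller than every other member. The \emph{least element} is defined likewise.

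\section{Problem Formulation and Preliminaries}

\subsection{Control-oriented model}
We take from \cite{Santos2026} the model of an axisymmetric vehicle without spin or aerodynamic loads, whose mass properties are treated as known parameters:
\begin{subequations}\label{eq:model}
\begin{align}
\ddot{\b{p}}&=g\b{e}_3+\big(u_3/m+\delta\|\bs\Omega\|^2\big)\b{r}_3\,,\\
\dot{\b{r}}_3&=\bs\Omega\times\b{r}_3\,,\qquad
j_\perp\dot{\bs\Omega}=\ell\,\b{r}_3\times\b{R}\b{u}\,.
\end{align}
\end{subequations}
Here $\b{R}$ is the attitude, $\b{r}_3$ the aft-pointing axis, $\bs\Omega\perp\b{r}_3$ its angular velocity, and $\b{u}$ the thrust in body axes, with axial component $u_3$. The parameters are the mass $m$, the transverse inertia $j_\perp$, the lever arm $\ell$, and $\delta\coloneqq j_\perp/(m\ell)$. Gravity $g$ is constant.

The point $\b{p}$ is the center of oscillation, which is a flat output \cite{Murray1995}. Indeed, let $\bs\xi\coloneqq g\b{e}_3-\ddot{\b{p}}$, so that $-\bs\xi$ is the thrust acceleration. Any $\b{p}\in W^{4,\infty}$ with $\bs\xi\neq\b{0}$ solves \eqref{eq:model} with
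\begin{equation}\label{eq:flat}
\begin{gathered}
\b{r}_3=\bs\xi/\|\bs\xi\|\,,\qquad \bs\Omega=\bs\xi\times\dot{\bs\xi}/\|\bs\xi\|^2\,,\\
\b{R}\b{u}=-m\big(\|\bs\xi\|+\delta\|\bs\Omega\|^2\big)\b{r}_3-m\delta\,\b{r}_3\times\dot{\bs\Omega}\,.
\end{gathered}
\end{equation}
We append $\|\bs\xi\|$ and its rate to the state, which becomes $(\b{p},\dot{\b{p}},\ddot{\b{p}},\b{p}^{(3)})$. A \emph{trajectory} is a curve in $W^{4,\infty}$ that starts from the given value of this state.

\subsection{Actuator limits and terrain constraint}
The vehicle is subject to
\begin{equation}\label{eq:limits}
\begin{gathered}
\rho_1\leq\|\bs\xi\|\leq\rho_2\,,\qquad \b{e}_3\tr\bs\xi\geq\|\bs\xi\|\cos\tp\,,\\
\|\dot{\bs\xi}\|\leq\rho_3\,,\qquad\|\ddot{\bs\xi}\|\leq\rho_4\,,
\end{gathered}
\end{equation}
where $0<\rho_1<g<\rho_2$, $\rho_3,\rho_4>0$, and $\tp\in(0,\pi/2)$. These are limits on $\bs\xi$, but they also bound the physical input. By \eqref{eq:flat}, the tilt is at most $\tp$, $\|\bs\Omega\|\leq\rho_3/\rho_1$, and $\|\dot{\bs\Omega}\|\leq\rho_4/\rho_1+\rho_3^2/\rho_1^2$. Hence
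\[
\rho_1\leq\|\b{u}\|/m\leq\rho_2+\delta\big(\rho_4/\rho_1+2\rho_3^2/\rho_1^2\big)\,,
\]
and the tangent of the gimbal angle is at most $\delta(\rho_4/\rho_1^2+\rho_3^2/\rho_1^3)$.

Place the origin at the landing site and write $\b{p}=\b{x}-h\b{e}_3$, with horizontal position $\b{x}\perp\b{e}_3$ and altitude $h$. A \emph{terrain} is any function $\chi$ with $\chi(\b{0})=0$. The glideslope cone of half-angle $\gs\in(0,\pi/2)$ corresponds to $\chi(\b{x})=\|\b{x}\|\cot\gs$, with no smoothing of the apex. A trajectory \emph{lands safely at time $T$} if $h\geq\chi(\b{x})$ on $[0,T]$ and its state is zero at $T$. The vehicle is then upright and at rest at the landing site.

\subsection{Problem statement and solution strategy}
\begin{problem}[Safe landing by timing]\label{prob:main}
For a given path and pre-stabilizing law, determine when the vehicle can be landed safely, within the limits \eqref{eq:limits}, by choosing only the progression along the path.
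\end{problem}
We seek both an exact answer and a comparison with unrestricted control.
\begin{subproblem}[Exact path governor]\label{prob:exact}
Characterize the states from which some progression succeeds, and design a governor that succeeds from all of them.
\end{subproblem}
\begin{subproblem}[Price of timing]\label{prob:price}
Find the largest $\lambda$ such that the governor succeeds whenever some trajectory lands safely with
\begin{equation}\label{eq:scaled}
\|\bs\xi\|\leq\lambda\rho_2\,,\quad\|\dot{\bs\xi}\|\leq\lambda\rho_3\,,\quad\|\ddot{\bs\xi}\|\leq\lambda\rho_4\,.
\end{equation}
\end{subproblem}
Section~\ref{sec:generic} solves Problem~\ref{prob:exact} for a general class of systems. Section~\ref{sec:application} places the rocket in this class and solves Problem~\ref{prob:price} for terrain of bounded slope.

\section{Timing-governed Path Following}\label{sec:generic}
Let a pre-stabilized system follow a path $\b{y}_d(\gamma)$ that reaches its goal at $\gamma_f$, and let $h\coloneqq\gamma_f-\gamma$ be the remaining path parameter. We generate $h=z_1$ by the cascade of order $r=n+2$, $n\geq0$,
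\begin{equation}\label{eq:cascade}
\begin{gathered}
\dot z_i=f_i(t,z_i,z_{i+1})\,,\quad i=1,\ldots,n\,,\\
z_{n+1}=a\,,\qquad\ddot a=\nu\,,
\end{gathered}
\end{equation}
with state $\b{z}\coloneqq(z_1,\ldots,z_n,a,\dot a)$ and input $\nu$.
\begin{assump}[Monotone cascade]\label{ass:cascade}
Each $f_i$ is of class $\mathcal{C}^1$, $\partial f_i/\partial z_i$ is bounded, and $\partial f_i/\partial z_{i+1}>0$.
\end{assump}
The \emph{chain of integrators} used in \cite{Santos2026} is the case $f_i=z_{i+1}$, where $a=h^{(r-2)}$ and $\nu=h^{(r)}$. The general form allows lags and nonlinear damping. The actuator limits are
\begin{equation}\label{eq:bounds}
\lo{k}(t)\leq a^{(k)}(t)\leq\up{k}(t)\,,\qquad k=0,1,2\,.
\end{equation}
\begin{assump}[Compatible bounds]\label{ass:bounds}
The functions $\lo2,\up2$ are bounded and measurable. Either $\up0\equiv+\infty$, or $\up0$ is continuous and $\up0-\iint\up2$ is concave. Either $\lo0\equiv-\infty$, or $\lo0$ is continuous and $\lo0-\iint\lo2$ is convex. Here $\iint$ denotes a second primitive.
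\end{assump}
For smooth bounds, this means $\ddot{\overline a}_0\leq\up2$ and $\ddot{\underline a}_0\geq\lo2$. It holds for constant bounds with $\lo2\leq0\leq\up2$. Nothing is required of $\lo1,\up1$.
\begin{assump}[One-sided constraints]\label{ass:safety}
Safety means that $B_i(t,h(t))\geq0$ for all $t$ and all $i$ in an arbitrary index set, where each $B_i(t,\cdot)$ is nondecreasing.
\end{assump}
Suppose that the tracking error $\b{e}(t)$ does not depend on the progression, as with exact feedforward for a flat output. An output constraint $c_i(\b{y})\geq0$ then gives $B_i(t,h)=c_i(\b{y}_d(\gamma_f-h)+\b{e}(t))$. Assumption~\ref{ass:safety} holds if moving back along the path never decreases any $c_i$. This is the transversality condition of \cite{Santos2026}, in weak form and with a common sign.

\begin{definition}[Admissible progression]
Fix an arrival time $T$ and a terminal state $\b{z}_f$. The set $\mathcal{H}(t_0,\b{z}_0)$ consists of the outputs $h$ of the solutions of \eqref{eq:cascade} on $[t_0,T]$ that satisfy \eqref{eq:bounds}, $\b{z}(t_0)=\b{z}_0$ and $\b{z}(T)=\b{z}_f$.
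\end{definition}
Admissibility does not involve the safety constraints. By Assumption~\ref{ass:cascade}, $h$ determines $\b{z}$ and $\nu$.

\subsection{The rearmost progression}
The pointwise maximum of two admissible progressions generally has corners, so it is not admissible. Moreover, a progression that lags early has to catch up later, which suggests a trade-off between different instants. Our main result is that there is no such trade-off.

\begin{theorem}\label{thm:main}
Under Assumptions~\ref{ass:cascade} and \ref{ass:bounds}, every nonempty set $\mathcal{H}(t_0,\b{z}_0)$ has a greatest element $h^*$, called the \emph{rearmost progression}. It also has a least element.
\end{theorem}
The proof uses two lemmas. The first is a standard sign count from the theory of total positivity \cite{Karlin1968}.

\begin{lemma}\label{lem:rolle}
Let $w_1,\ldots,w_{n+1}$ be continuous on $[t_0,T]$ and satisfy, for $i=1,\ldots,n$,
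\begin{equation}\label{eq:linear}
\dot w_i=\alpha_i w_i+\beta_i w_{i+1}\,,\qquad w_i(t_0)=w_i(T)=0\,,
\end{equation}
with continuous $\alpha_i$ and $\beta_i>0$. If $w_1$ is positive somewhere, there are $t_0<s_0<\cdots<s_n<T$ such that $(-1)^jw_{n+1}(s_j)>0$ for all $j$.
\end{lemma}
\begin{pf}
Suppose that $w_i$, $i\leq n$, takes alternating signs at $i$ interior points, starting with a positive one. So does $w_i\exp(-\int\alpha_i)$, which vanishes at both ends and whose derivative has the sign of $w_{i+1}$. The mean value theorem on the $i+1$ resulting subintervals gives $i+1$ such points for $w_{i+1}$. Induction on $i$ completes the proof.
\end{pf}

The second lemma deals with the state constraints. Wherever one function satisfying \eqref{eq:bounds} exceeds another, the lower one can be raised by a single-peaked bump.

\begin{lemma}\label{lem:bump}
Under Assumption~\ref{ass:bounds}, let $a,\tilde a\in W^{2,\infty}$ satisfy \eqref{eq:bounds}, and put $d\coloneqq\tilde a-a$. Let $s_-<s<s_+$ be zeros of $\dot d$ with $d(s)>0$ and $d(s_\pm)\leq0$. Then there is $\phi\in W^{2,\infty}$, with compact support in $(s_-,s_+)$, nondecreasing before $s$ and nonincreasing after $s$, such that $\phi(s)>0$ and $a+\phi$ satisfies \eqref{eq:bounds}.
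\end{lemma}
\begin{pf}
See Appendix~\ref{app:bump}.
\end{pf}

\begin{pf*}{Proof of Theorem~\ref{thm:main}.}
The functions $a$ that generate admissible progressions form a compact subset of $\mathcal{C}^1[t_0,T]$. This follows from the Arzel\`a-Ascoli theorem, the integrated form of the bound on $\ddot a$, and the continuous dependence of \eqref{eq:cascade} on $a$. Let $h^*$, generated by $a^*$, maximize $\int h\,\mathrm{d}t$. Suppose that some admissible $\tilde h$, generated by $\tilde a$, exceeds $h^*$ somewhere. We construct an admissible progression with a larger integral.

\textit{Bumps.} The difference of the two solutions satisfies \eqref{eq:linear}, where $\alpha_i$ and $\beta_i$ are averages of the partial derivatives of $f_i$, and $w_{n+1}=d\coloneqq\tilde a-a^*$. Lemma~\ref{lem:rolle} gives $s_0<\cdots<s_n$ with $(-1)^jd(s_j)>0$. Move each $s_j$ to a maximizer of $|d|$ in its component of $\{d\neq0\}$. This preserves the order and gives $\dot d(s_j)=0$. Put $s_{-1}\coloneqq t_0$ and $s_{n+1}\coloneqq T$, where $d=\dot d=0$.

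Apply Lemma~\ref{lem:bump} to $(s_{j-1},s_j,s_{j+1})$. For odd $j$, first change the signs of $a^*$, $\tilde a$ and the bounds, which preserves Assumption~\ref{ass:bounds}. We obtain single-peaked functions $\phi_j\geq0$ such that $a^*+(-1)^j\phi_j$ satisfies \eqref{eq:bounds}. For $\b{c}\in\mathbb{R}^{n+1}$, let
\[
\Phi_\b{c}\coloneqq\sum_{j=0}^n(-1)^jc_j\phi_j\,.
\]
By convexity, $a^*+\Phi_\b{c}$ satisfies \eqref{eq:bounds} if all $c_j\geq0$ and $\sum_jc_j\leq1$. It has the same values and slopes as $a^*$ at $t_0$ and $T$.

\textit{Signs.} On $[s_j,s_{j+1}]$, $0\leq j<n$, only the nonincreasing $\phi_j$ and the nondecreasing $\phi_{j+1}$ can be nonzero. If $\Phi_\b{c}$ has opposite signs at the two ends, it is monotone between them. Otherwise, it takes no strict sign that is absent at the ends. On each of the two outer intervals it is a multiple of one bump. Hence any alternating sequence of signs taken by $\Phi_\b{c}$ occurs, in order, among $\Phi_\b{c}(s_0),\ldots,\Phi_\b{c}(s_n)$. In particular, if $\Phi_\b{c}$ takes $n+1$ alternating signs starting with a positive one, then all $c_j>0$.

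\textit{Terminal state.} Define the $\mathcal{C}^1$ map
\[
G(\b{c})\coloneqq\Big(z_1(T),\ldots,z_n(T),\int_{t_0}^Tz_1\,\mathrm{d}t\Big)
\]
along the solution from $\b{z}_0$ generated by $a^*+\Phi_\b{c}$. Then $DG(\b{0})\b{c}=(w_1(T),\ldots,w_n(T),\int w_1)$, where the $w_i$ solve the linearized cascade from zero with $w_{n+1}=\Phi_\b{c}$.

Suppose that $\b{c}\neq\b{0}$ and that the first $n$ entries vanish, so that \eqref{eq:linear} holds. Since $\Phi_\b{c}\not\equiv0$, we have $w_1\not\equiv0$. If $w_1$ is positive somewhere, Lemma~\ref{lem:rolle} and the previous step give $c_j>0$ for all $j$. If it is negative somewhere, they give $c_j<0$ for all $j$. Thus $w_1$ has one sign, and $\int w_1$ is nonzero and has the sign of every $c_j$.

It follows that $DG(\b{0})$ is invertible and that $\b{c}^*\coloneqq DG(\b{0})^{-1}(0,\ldots,0,1)$ has positive entries. By the inverse function theorem, there is $\b{c}(\epsilon)=\epsilon\b{c}^*+o(\epsilon)$ with $G(\b{c}(\epsilon))=G(\b{0})+(0,\ldots,0,\epsilon)$. For small $\epsilon>0$, the function $a^*+\Phi_{\b{c}(\epsilon)}$ generates an admissible progression whose integral exceeds that of $h^*$. This is a contradiction, so $h^*$ is the greatest element. The change $\b{z}\mapsto-\b{z}$ gives the least element.
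\end{pf*}

For a chain of integrators, $h^*$ is therefore the unique solution of the linear program that maximizes $\int h\,\mathrm{d}t$ over $\mathcal{H}$. It also has a simple structure. Theorem~\ref{thm:main} with $n=0$ gives a greatest and a least function $a$ that satisfy \eqref{eq:bounds} and join given values of $(a,\dot a)$ at two instants. We call them the \emph{highest} and the \emph{lowest connection}.

\begin{proposition}\label{prop:structure}
For a chain of integrators under Assumption~\ref{ass:bounds}, $[t_0,T]$ splits into at most $r-1$ intervals, on each of which $a^*$ is a highest or a lowest connection. If the bounds are finite constants with $\lo{k}<0<\up{k}$ for $k=1,2$, the input of $h^*$ takes values in $\{\lo2,0,\up2\}$ and has at most $11(r-1)$ constant pieces.
\end{proposition}
\begin{pf}
See Appendix~\ref{app:structure}.
\end{pf}

The restriction to three levels is necessary, and Assumption~\ref{ass:bounds} cannot be dropped.

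\begin{theorem}\label{thm:sharp}
Consider a chain of $r$ integrators with $|h^{(r)}|\leq1$. For every $0\leq k\leq r-3$, there are a horizon and boundary states for which the progressions with $h^{(k)}\leq0$ form a nonempty set without a greatest element. The same holds for $k=r-2$ with a smooth time-varying upper bound.
\end{theorem}
\begin{pf}
See Appendix~\ref{app:sharp}.
\end{pf}
For $r=4$, bounds on acceleration, jerk and snap are thus allowed, whereas a bound on velocity is not. The latter is also the bound that causes chattering in \cite{Wang2024}.

\subsection{Exact path governor}
Let $h^*(\cdot\,;t,\b{z})$ be the rearmost progression in $\mathcal{H}(t,\b{z})$, and let $\nu^*(\cdot\,;t,\b{z})$ be its input. We merge all the constraints into the barrier function
\begin{equation}\label{eq:barrier}
W(t,\b{z})\coloneqq\inf_{i}\ \inf_{s\in[t,T]}B_i\big(s,h^*(s;t,\b{z})\big)\,,
\end{equation}
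with $W\coloneqq-\infty$ if $\mathcal{H}(t,\b{z})$ is empty.

Choose instants $0=\tau_0<\cdots<\tau_K=T$ and any nominal law $\nu_\mathrm{nom}$. At $\tau_j$, the segment that this law would produce on $[\tau_j,\tau_{j+1}]$ is \emph{accepted} if it satisfies \eqref{eq:bounds}, is safe, and ends in a state with $W\geq0$. On this interval, the governor applies
\begin{equation}\label{eq:governor}
\nu=\begin{cases}\nu_\mathrm{nom}\,,&\text{if accepted},\\ \nu^*(\cdot\,;\tau_j,\b{z}(\tau_j))\,,&\text{otherwise}.\end{cases}
\end{equation}
This switching logic is that of \cite{Bastani2021,Agrawal2024}. What Theorem~\ref{thm:main} adds is a backup that loses nothing.

\begin{theorem}\label{thm:governor}
Under Assumptions~\ref{ass:cascade}--\ref{ass:safety}: (i) a safe admissible progression from $(t,\b{z})$ exists if and only if $W(t,\b{z})\geq0$; (ii) if $W(0,\b{z}(0))\geq0$, the governor \eqref{eq:governor} is well defined, satisfies \eqref{eq:bounds} and all the safety constraints, and gives $\b{z}(T)=\b{z}_f$; (iii) a nominal segment is rejected only if no safe admissible progression begins with it.
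\end{theorem}
\begin{pf}
(i) If $W\geq0$, then $h^*$ is safe. Conversely, if $h$ is admissible and safe, then $B_i(s,h^*(s))\geq B_i(s,h(s))\geq0$ by Theorem~\ref{thm:main} and Assumption~\ref{ass:safety}.

(ii) Suppose that $W\geq0$ at $\tau_j$. An accepted segment satisfies all the constraints and ends with $W\geq0$. Otherwise, the governor follows the safe progression $h^*$, whose tail shows by (i) that $W\geq0$ at $\tau_{j+1}$. By induction, $W(T,\b{z}(T))\geq0$, which requires $\b{z}(T)=\b{z}_f$.

(iii) If a safe admissible progression begins with the nominal segment, (i) applied to its tail shows that the segment is accepted.
\end{pf}

\begin{remark}[Value of preview]\label{rem:preview}
If the bounds \eqref{eq:bounds} do not depend on the tracking error, neither does $h^*$. The rearmost progression is then safe for every error history for which some admissible progression is safe, even one chosen with full knowledge of that history. For a fixed $T$, prediction is needed only to certify safety and to decide when the nominal progression may be followed.
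\end{remark}

\section{Application to Autonomous Rocket Landing}\label{sec:application}

\subsection{Nominal path and pre-stabilizing law}
As in \cite{Santos2026}, the path is the vertical line through the landing site. We parameterize it by altitude, use a chain of $r=4$ integrators, and initialize the chain with the vertical state of the vehicle. By \eqref{eq:flat}, the input can assign
\[
\b{p}^{(4)}=\b{p}_d^{(4)}+\bs\kappa\big(t,\b{e},\dot{\b{e}},\ddot{\b{e}},\b{e}^{(3)}\big)\,,\qquad\b{e}\coloneqq\b{p}-\b{p}_d\,,
\]
where $\b{p}_d$ is the reference and $\bs\kappa$ is a stabilizing law with separate horizontal and vertical channels. The vertical error stays at zero, so the remaining path parameter equals the altitude $h$. The horizontal motion $\b{x}(t)$ is independent of the progression.

\begin{assump}[Horizontal law]\label{ass:horizontal}
The horizontal state $(\b{x},\ldots,\b{x}^{(3)})$ first reaches zero at a finite time $T_s$ and stays there. Moreover, $\|\b{x}^{(k)}\|\leq\rho_k\sin\varphi$ for $k=2,3,4$, where $0<\varphi\leq\tp$ and
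\begin{equation}\label{eq:share}
\rho_3^2\sin^2\varphi<\rho_1\rho_4\cos^2\tp\cos(\tp+\varphi)\,.
\end{equation}
\end{assump}
Inequality \eqref{eq:share} holds for all small $\varphi$. For an example of such a motion, let $s\coloneqq t/\Delta\in[0,1]$ and
\begin{align}
H(t)\coloneqq(1-s)^4\big[\,&y\,(1+4s+10s^2+20s^3)\nonumber\\
&+\Delta\,v\,s\,(1+4s+10s^2)\big]\,.\label{eq:hermite}
\end{align}
This polynomial joins the state $(y,v,0,0)$ to zero in time $\Delta$. Its derivatives of orders two to four tend to zero uniformly as $\Delta\to\infty$, and it is nonnegative if $y,v\geq0$. If $\ddot{\b{x}}(0)=\b{x}^{(3)}(0)=\b{0}$, tracking \eqref{eq:hermite} in each horizontal coordinate, with $\Delta$ large, satisfies Assumption~\ref{ass:horizontal} for any small $\varphi$.

\subsection{Exact path governor for a terrain constraint}
\begin{lemma}\label{lem:limits}
Under Assumption~\ref{ass:horizontal}, let $\b{b}\coloneqq\ddot{\b{x}}$ and $a\coloneqq\ddot h$. The limits \eqref{eq:limits} are equivalent to \eqref{eq:bounds} with
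\begin{align*}
\up0&=\sqrt{\rho_2^2-\|\b{b}\|^2}-g\,,\\
\lo0&=\max\Big\{\sqrt{(\rho_1^2-\|\b{b}\|^2)_+}\,,\ \|\b{b}\|\cot\tp\Big\}-g\,,\\
\up{k}&=-\lo{k}=\sqrt{\rho_{k+2}^2-\|\b{b}^{(k)}\|^2}\,,\qquad k=1,2\,,
\end{align*}
and these bounds satisfy Assumption~\ref{ass:bounds}.
\end{lemma}
\begin{pf}
See Appendix~\ref{app:limits}.
\end{pf}
No relaxation is involved, although the lower bound on the thrust is nonconvex. For $T\geq T_s$, let $\mathcal{H}_T$ be the set of admissible progressions from the initial state to $\b{z}_f=\b{0}$, and let $h_T$ be its greatest element. By Proposition~\ref{prop:structure}, the vertical thrust of $h_T$ consists of at most three highest or lowest connections.

\begin{theorem}\label{thm:landing}
Consider the model \eqref{eq:model} on the vertical path, under Assumption~\ref{ass:horizontal}, and let $\chi$ be any terrain.

(i) Some progression lands the vehicle safely at time $T$, within the limits \eqref{eq:limits}, if and only if $T\geq T_s$, $\mathcal{H}_T\neq\emptyset$, and
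\begin{equation}\label{eq:test}
h_T(t)\geq\chi(\b{x}(t))\qquad\text{for all }t\in[0,T]\,.
\end{equation}
In that case, the governor \eqref{eq:governor} also does so.

(ii) The set of such times is empty or an interval $[T^*,\infty)$. In the latter case, $h_{T^*}$ is a minimum-time safe progression, and its velocity increment $\int\|\bs\xi\|\,\mathrm{d}t$ is at most $1/\cos\tp$ times that of any progression that lands safely within \eqref{eq:limits}.
\end{theorem}
\begin{pf}
(i) Landing requires $T\geq T_s$. The function $B(t,h)=h-\chi(\b{x}(t))$ satisfies Assumption~\ref{ass:safety}, so Lemma~\ref{lem:limits} and Theorem~\ref{thm:governor} apply.

(ii) Since $\rho_1<g<\rho_2$, a safe landing can be prolonged by resting at the origin. Hence the set of landing times is closed upward. Let a sequence of landing times decrease to the infimum $T^*$, and extend the corresponding progressions by zero. A subsequence converges in $\mathcal{C}^3$. Its limit satisfies all the constraints and has zero state at $T^*$, so $T^*$ is a landing time. Finally, every landing at time $T$ has $\int_0^T\b{e}_3\tr\bs\xi\,\mathrm{d}t=gT-\dot h(0)$, and $\b{e}_3\tr\bs\xi\leq\|\bs\xi\|\leq\b{e}_3\tr\bs\xi/\cos\tp$.
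\end{pf}
The family $h_T$ is the same for every terrain. The terrain selects only the scalar $T^*$, which can be found by bisection on \eqref{eq:test}. Part~(i) uses neither $\rho_1<g$ nor the terminal value of $\ddot h$. With a positive terminal value, it also covers vehicles that cannot hover.

\subsection{The price of timing}
We now compare the governor with controllers that act freely on the physical input and know the terrain. The horizontal motion is called \emph{flyable} if $\mathcal{H}_T\neq\emptyset$ for some $T\geq T_s$. This condition does not involve the terrain and is necessary for any progression to land.

\begin{theorem}\label{thm:price}
Let $0<\varphi<\gs$.

(i) Let $\b{x}$ be flyable and satisfy Assumption~\ref{ass:horizontal}, and let $\chi$ be Lipschitz with constant $\cot\gs$. Suppose that some trajectory $(\b{x}^\circ,h^\circ)$ from the same initial state lands safely at a time $T^\circ$ and satisfies \eqref{eq:scaled} with $\lambda=\sin(\gs-\varphi)$. Then timing alone lands the vehicle safely within \eqref{eq:limits}. If this trajectory, extended by zero, also satisfies $\ddot h^\circ-\|\ddot{\b{x}}-\ddot{\b{x}}^\circ\|\cot\gs\geq\lo0$, then $T^*\leq\max\{T^\circ,T_s\}$.

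(ii) Let $\b{x}$ be any horizontal motion from a state $(\b{x}_0,\b{0},\b{0},\b{0})$ with $\b{x}_0\neq\b{0}$. Let $\sin\gs<\lambda\leq1$ and $\lambda\rho_2>g$. There are a planar terrain of slope $\cot\gs$ and a vertical initial state from which some trajectory lands safely under \eqref{eq:limits} and \eqref{eq:scaled}, while every trajectory with horizontal motion $\b{x}$ that satisfies \eqref{eq:limits} violates the terrain constraint.

(iii) If, in addition, $\b{x}^{(4)}$ is a constant vector of norm $\rho_4\sin\varphi$ on an initial interval, then (ii) holds with $\sin(\gs-\varphi)$ in place of $\sin\gs$.
\end{theorem}
\begin{pf}
Put $L\coloneqq\cot\gs$.

(i) Extend the given trajectory by zero. For each horizontal unit vector $\b{q}$, define the progression
\[
h_\b{q}\coloneqq h^\circ+L\,\b{q}\tr(\b{x}-\b{x}^\circ)\,.
\]
It starts from the given vertical state and is zero after $\max\{T^\circ,T_s\}$. By the Lipschitz condition,
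\begin{equation}\label{eq:clear}
\max_\b{q}h_\b{q}=h^\circ+L\|\b{x}-\b{x}^\circ\|\geq\chi(\b{x})\,.
\end{equation}
Moreover, $g+\ddot h_\b{q}=(\b{e}_3+L\b{q})\tr\bs\xi^\circ+L\b{q}\tr\ddot{\b{x}}$ and $\|\b{e}_3+L\b{q}\|=1/\sin\gs$. For $k=0,1,2$, the $k$-th derivative of $g+\ddot h_\b{q}$ is therefore bounded in absolute value by
\[
\rho_{k+2}\Big(\frac{\sin(\gs-\varphi)}{\sin\gs}+L\sin\varphi\Big)=\rho_{k+2}\cos\varphi\,.
\]
By Assumption~\ref{ass:horizontal}, $\ddot h_\b{q}$ satisfies all the bounds of Lemma~\ref{lem:limits}, except possibly $\lo0$. Under the additional hypothesis, it satisfies that one too. Then $h_T\geq h_\b{q}$ for $T=\max\{T^\circ,T_s\}$ and all $\b{q}$, and \eqref{eq:clear} gives \eqref{eq:test}.

Without that hypothesis, choose $T_1\geq\max\{T^\circ,T_s\}$ with $\mathcal{H}_{T_1}\neq\emptyset$. On $[0,T_1]$, let $a^+$ be the highest connection from $(\ddot h(0),h^{(3)}(0))$ to $(0,0)$, with $\lo0$ replaced by $-\infty$. It dominates the second derivative of an element of $\mathcal{H}_{T_1}$, so $a^+\geq\lo0$. It also dominates every $\ddot h_\b{q}$. The progression $h$ generated by $a^+$ thus respects \eqref{eq:limits}, and $h\geq h_\b{q}$ and $\dot h\geq\dot h_\b{q}$ for all $\b{q}$. By \eqref{eq:clear}, it is safe on $[0,T_1]$. At $T_1$, the horizontal state is zero and the vertical state is $(y,v,0,0)$ with $y,v\geq0$. The polynomial \eqref{eq:hermite}, with $\Delta$ large, completes the landing.

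(ii) Take a small $\epsilon>0$ and a horizontal unit vector $\b{q}$ with $\b{q}\tr(\b{x}(\epsilon)-\b{x}_0)\geq0$. Let $\chi(\b{x})\coloneqq L\b{q}\tr\b{x}$. The clearance is $B\coloneqq h-\chi(\b{x})=\b{n}\tr\b{p}/\sin\gs$, where $\b{n}$ is the upward unit normal of this plane. With $\mu\coloneqq\lambda\rho_4/(24\sin\gs)$, choose
\[
B(0)=3\mu\epsilon^4,\quad\dot h(0)=-4\mu\epsilon^3,\quad\ddot h(0)=h^{(3)}(0)=0\,.
\]
Under \eqref{eq:limits}, $h^{(4)}\leq\rho_4$. Any trajectory with horizontal motion $\b{x}$ therefore has $B(\epsilon)\leq(\rho_4/24-\mu)\epsilon^4<0$. It cannot have landed earlier, since $\b{x}_0\neq\b{0}$ and $\epsilon$ is small.

Now apply instead $\b{p}^{(4)}=\pm\lambda\rho_4\b{n}$, with signs $+,-,+$ on consecutive intervals of lengths $\epsilon,2\epsilon,\epsilon$. On $[0,\epsilon]$, $B=\mu(t^4-4\epsilon^3t+3\epsilon^4)$, so $B(\epsilon)=\dot B(\epsilon)=0$. Since $\ddot B\geq0$ on $[0,4\epsilon]$, we have $B\geq0$ there. As $\bs\xi=g\b{e}_3+O(\epsilon^2)$ and $\dot{\bs\xi}=O(\epsilon)$, both \eqref{eq:limits} and \eqref{eq:scaled} hold. At $4\epsilon$, the acceleration and jerk vanish and $\dot B>0$. The vehicle can then brake slowly to rest along its velocity, and fly slowly along the segment to the origin. Both motions stay in the safe half-space.

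(iii) Repeat the construction with $\b{q}$ along $\b{x}^{(4)}$. On $[0,\epsilon]$, any trajectory with horizontal motion $\b{x}$ that satisfies \eqref{eq:limits} has
\[
B^{(4)}\leq\rho_4(\cos\varphi-L\sin\varphi)=\rho_4\frac{\sin(\gs-\varphi)}{\sin\gs}<24\mu\,,
\]
so again $B(\epsilon)<0$.
\end{pf}

Part~(iii) applies to laws covered by part~(i). For example, take a short horizontal snap pulse of norm $\rho_4\sin\varphi$ with the pattern $+,-,+$ above, followed by a slow polynomial \eqref{eq:hermite}. Its horizontal acceleration is small, so it is flyable with $a=0$ until $T_s$. Hence the factor in (i) cannot be improved. Letting $\varphi$ decrease gives the price of the architecture itself.

\begin{corollary}\label{cor:price}
Suppose that $\rho_2\sin\gs>g$. Consider initial states with $\bs\xi(0)=\xi_0\b{e}_3$, $\xi_0\geq\rho_1$, and $\dot{\bs\xi}(0)=\b{0}$, and terrains with Lipschitz constant $\cot\gs$. Over all horizontal laws that depend only on the horizontal state and its initial value, and possibly on time, the supremum of the factor $\lambda$ guaranteed in Problem~\ref{prob:price} is $\sin\gs$.
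\end{corollary}
\begin{pf}
Theorem~\ref{thm:price}(ii) gives the upper bound. Given $\lambda<\sin\gs$, choose $\varphi\leq\tp$ so small that \eqref{eq:share} holds, $\lambda\leq\sin(\gs-\varphi)$, and $\rho_2\sin\varphi\cot\tp\leq\rho_1$. Use \eqref{eq:hermite} horizontally, with $\Delta$ large. If a landing under \eqref{eq:scaled} exists, then $\xi_0$ and $g$ lie in $[\rho_1,\rho_2\cos\varphi]\subset[g+\lo0,g+\up0]$. Moving $g+a$ slowly and monotonically from $\xi_0$ to $g$, waiting until $T_s$ has passed, and finishing with \eqref{eq:hermite} shows that the motion is flyable. Theorem~\ref{thm:price}(i) applies.
\end{pf}
The retained fraction is about $71\%$ for $\gs=45^\circ$, $87\%$ for $\gs=60^\circ$, and $98\%$ for $\gs=80^\circ$. It is a worst case over terrains, and a particular terrain may cost less.

\begin{remark}[Comparison with the ECBF governor]
The governor of \cite{Santos2026} has no such guarantee. Start upright on the axis of the cone, with zero tracking errors and the vertical state of $h(t)=c(t-\epsilon)^2/2$ at $t=0$, for a fixed small $c>0$. This motion is safe and has zero jerk and snap. The pole selection in \cite[Alg.~1]{Santos2026} enforces $h(t)\geq h(0)e^{-Ct/\epsilon}$ for small $\epsilon$, with $C$ independent of $\epsilon$. Taylor's formula at $t=\epsilon$ then gives $\sup|h^{(4)}|\geq12ce^{-C}/\epsilon^2$, which exceeds any $\rho_4$ as $\epsilon\to0$.
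\end{remark}

\section{Conclusions}
For one-sided constraints and compatible bounds on the last three levels of a monotone cascade, a single progression decides whether safe arrival by timing is possible. This progression does not depend on the constraints, and it gives a least restrictive sampled governor. The thrust, pointing, jerk and snap limits of a rocket on a vertical path occupy exactly these three levels. Under the stated conditions on the horizontal law, this yields an exact landing test, the minimum-time progression, and the sharp factor $\sin(\gs-\varphi)$ between timing and unrestricted control.

Exactness refers to the limits \eqref{eq:limits}, and the bounds that they imply on the gimbal angle and engine thrust are only sufficient. The analysis also requires a tracking error that is independent of the timing, which the backstepping law of \cite{Santos2026} does not provide exactly. Finally, actuator limits on a curved path induce speed limits, so Theorem~\ref{thm:sharp} indicates that such paths need a different approach.

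\appendix

\section{Proof of Lemma~\ref{lem:bump}}\label{app:bump}
We first construct the bump to the right of $s$. By the mean value theorem, there is $t_2\in(s,s_+)$ with $d>0$ on $[s,t_2]$ and $\dot d(t_2)<0$. Let $t_1\in[s,t_2)$ be the last zero of $\dot d$ before $t_2$. Let $t_3\in(t_2,s_+]$ be the first instant after $t_2$ at which $\dot d=0$ or $a=\up0$. Since $a<\tilde a\leq\up0$ on $[s,t_2]$,
\begin{equation}\label{eq:slack}
\begin{aligned}
\up0-a&>0&&\text{on }[s,t_3)\,,\\
\dot a-\lo1\geq-\dot d&>0&&\text{on }(t_1,t_3)\,.
\end{aligned}
\end{equation}

\textit{Slack in $\ddot a$.} As $\int_{t_1}^{t_2}\ddot d\,\mathrm{d}t<0$, we have $\ddot a>\ddot{\tilde a}\geq\lo2$ on a subset of $(t_1,t_2)$ of positive measure. We claim that $\ddot a<\up2$ on a subset of $(t_2,t_3)$ of positive measure.

Otherwise, $\ddot a=\up2$ and $\ddot d\leq0$ almost everywhere on $(t_2,t_3)$, so $\dot d(t_3)<0$. Hence $t_3<s_+$ and $a(t_3)=\up0(t_3)$. By Assumption~\ref{ass:bounds}, the gap $w\coloneqq\up0-a\geq0$ is the sum of a concave function and a $\mathcal{C}^1$ function. It has a minimum at the interior point $t_3$, so its one-sided derivatives satisfy $\dot w(t_3^-)\geq\dot w(t_3^+)\geq0$. On $[t_2,t_3]$, where $\ddot a=\up2$, the gap is concave, and hence nondecreasing. Thus $w(t_2)\leq w(t_3)=0$, which contradicts \eqref{eq:slack}.

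\textit{Construction.} There are therefore $\eta>0$ and compact sets $E\subset(t_1,t_2)$ and $F\subset(t_2,t_3)$, of positive measure, with $\ddot a\geq\lo2+\eta$ on $E$ and $\ddot a\leq\up2-\eta$ on $F$. For $t\geq s$, define
\[
\ddot\psi=C\Big(\frac{1_F}{|F|}-\frac{1_E}{|E|}\Big)\,,\qquad\psi(s)=1\,,\quad\dot\psi(s)=0\,.
\]
For $C>0$, $\dot\psi$ is nonpositive, equals $-C$ at $t_2$, and vanishes outside $[\min E,\max F]$. Choose $C$ so that $\psi=0$ from $\max F$ onward.

The continuous functions $\up0-a$ and $-\dot d$ are bounded away from zero on $[s,\max F]$ and $[\min E,\max F]$, respectively. Thus each of $\psi,\dot\psi,\ddot\psi$ is bounded and points only toward a bound that has uniform slack. It follows that $a+\epsilon\psi$ satisfies \eqref{eq:bounds} for $t\geq s$ and all small $\epsilon>0$.

The hypotheses are invariant under time reversal, so the same construction defines $\psi$ for $t\leq s$. The two halves join with value one and slope zero. Take $\phi\coloneqq\epsilon\psi$.

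\section{Proof of Proposition~\ref{prop:structure}}\label{app:structure}
Let $\mathcal{A}$ be the convex set of functions that satisfy \eqref{eq:bounds} and have the prescribed values of $(a,\dot a)$ at both ends. Consider their moments $\int t^ia\,\mathrm{d}t$, $i=0,\ldots,n$. The first $n$ moments determine the rest of the terminal state. When these are fixed, $\int h\,\mathrm{d}t$ is a nonconstant affine function of the last one. The moment vector of $a^*$ is therefore not an interior point of the set of moment vectors of $\mathcal{A}$.

A supporting hyperplane gives a nonzero polynomial $P$, of degree at most $n$, such that $a^*$ maximizes $\int Pa\,\mathrm{d}t$ over $\mathcal{A}$. The zeros of $P$ define at most $n+1=r-1$ intervals. On one where $P>0$, $a^*$ is the highest connection, since inserting that connection would otherwise increase the integral. Where $P<0$, it is the lowest one.

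Now let the bounds be constant, and let $a$ be a highest connection. Between two interior contacts with $\up0$, the constant $\up0$ can be inserted, so these contacts form an interval. Let $[t',t'']$ lie in one of the at most two remaining open intervals. With $\jmath\coloneqq\dot a$, put
\begin{align*}
\jmath_+(t)&\coloneqq\min\{\jmath(t')+\up2(t-t'),\ \up1\}\,,\\
\jmath_-(t)&\coloneqq\max\{\jmath(t'')+\up2(t-t''),\ \lo1\}\,,\\
\jmath_c(t)&\coloneqq\max\{\jmath_-(t),\ \min\{\jmath_+(t),\ c+\lo2t\}\}\,,
\end{align*}
where $\jmath(t')-\lo2t'\leq c\leq\jmath(t'')-\lo2t''$. The function $\jmath_c$ agrees with $\jmath$ at both ends and obeys the bounds of levels one and two. Since $\jmath_-\leq\jmath\leq\jmath_+$, the difference $\jmath_c-\jmath$ has, weakly, the sign of the nonincreasing function $c+\lo2t-\jmath(t)$. It is nonpositive for the smallest $c$ and nonnegative for the largest, so its integral vanishes for some $c$.

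For this $c$, the primitive of $\jmath_c$ that starts at $a(t')$ dominates $a$ and has the same end values and slopes. Since $a<\up0$ on $[t',t'']$, a small step from $a$ toward it respects all the bounds. Maximality forces $\jmath=\jmath_c$. Hence $\ddot a$ follows the pattern $\up2,0,\lo2,0,\up2$, possibly with omissions, on every such $[t',t'']$, and so on the whole open interval. A highest connection thus has at most $5+1+5$ pieces. Lowest connections are symmetric.

\section{Proof of Theorem~\ref{thm:sharp}}\label{app:sharp}
Let $N\coloneqq r-k\geq2$. Let $\mathcal{Z}$ be the set of functions on $[0,T]$ with $|h^{(r)}|\leq1$ and zero boundary states. It is convex, and compact in $\mathcal{C}^{r-1}$. We first show that, for large $T$, the set $\mathcal{Z}_\infty\coloneqq\{h\in\mathcal{Z}:h^{(k)}(1)\leq0\}$ has no greatest element.

Put $\sigma\coloneqq1-2^{-1/N}<1/2$. Starting from zero, let $h_1^{(r)}=1$ on $[0,\sigma]$ and $h_1^{(r)}=-1$ on $(\sigma,1]$. Then
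\[
N!\,h_1^{(k)}(1)=1-2(1-\sigma)^N=0
\]
and $h_1^{(r-1)}(1)=2\sigma-1<0$. The Taylor polynomial $P$ of $h_1$ at $t=1$, of degree $r-1$, therefore satisfies $P(t_1)<0$ for some $t_1>1$. Let $h_2\coloneqq-h_1$ on $[0,1]$, continued with $h_2^{(r)}=1$ on $(1,t_1]$. A chain of integrators can be steered to zero with $|\nu|\leq1$, so both functions extend to elements of $\mathcal{Z}_\infty$ when $T$ is large.

Suppose that $\hat h$ is the greatest element of $\mathcal{Z}_\infty$. The inequality $\hat h(\sigma)\geq h_1(\sigma)=\sigma^r/r!$ forces $\hat h^{(r)}=1$ on $[0,\sigma]$. Then $\hat h^{(k)}(1)\leq0$ forces $\hat h^{(r)}=-1$ on $(\sigma,1]$. Consequently,
\[
\hat h(t_1)\leq P(t_1)+\frac{(t_1-1)^r}{r!}=h_2(t_1)+2P(t_1)<h_2(t_1)\,,
\]
which is a contradiction.

For $A>0$, let $\mathcal{Z}_A\subset\mathcal{Z}_\infty$ be the set of $h\in\mathcal{Z}$ with $h^{(k)}(t)\leq A(t-1)^2$ for all $t$. It contains zero. Every $h\in\mathcal{Z}$ with $h^{(k)}(1)<0$ belongs to $\mathcal{Z}_A$ for all large $A$. Such functions exist, for instance small smooth ones of compact support, so by convexity they are dense in $\mathcal{Z}_\infty$. If $\mathcal{Z}_A$ had a greatest element along a sequence $A\to\infty$, a limit point of these elements would be the greatest element of $\mathcal{Z}_\infty$. Hence $\mathcal{Z}_A$ has none for large $A$, which proves the case $k=r-2$.

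If $k\leq r-3$, subtract from every function a polynomial $Q$ of degree $k+2\leq r-1$ with $Q^{(k)}=A(t-1)^2$. This changes the boundary states, preserves $h^{(r)}$ and the pointwise order, and turns the bound into $h^{(k)}\leq0$.

\section{Proof of Lemma~\ref{lem:limits}}\label{app:limits}
We have $\bs\xi=(g+a)\b{e}_3-\b{b}$. The pointing limit is equivalent to $g+a\geq\|\b{b}\|\cot\tp$, which implies $g+a\geq0$. Solving the other limits for $g+a$, $\dot a$ and $\ddot a$ gives the stated bounds.

Since $\up2=-\lo2\geq M\coloneqq\rho_4\cos\varphi$, it suffices to show that $\up0-Mt^2/2$ is concave and $\lo0+Mt^2/2$ is convex. By \eqref{eq:share}, $\tp+\varphi<\pi/2$, so $\varphi<\pi/4$. Wherever $w\coloneqq\sqrt{\rho^2-\|\b{b}\|^2}$ is positive,
\begin{equation}\label{eq:root}
\begin{gathered}
-w\ddot w=\|\dot{\b{b}}\|^2+\dot w^2+\b{b}\tr\ddot{\b{b}}\,,\\
0\leq\|\dot{\b{b}}\|^2+\dot w^2\leq\rho^2\|\dot{\b{b}}\|^2/w^2\,.
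\end{gathered}
\end{equation}

\textit{Upper bound.} For $\rho=\rho_2$, we have $\|\b{b}\|/w\leq\tan\varphi$, and \eqref{eq:root} gives $\ddot w\leq\rho_4\sin\varphi\tan\varphi\leq M$.

\textit{Lower bound.} The term $\|\b{b}\|\cot\tp$ is the maximum of $\b{q}\tr\b{b}\cot\tp$ over unit vectors $\b{q}$. Each of these functions has second derivative at least $-\rho_4\sin\varphi\cot\tp\geq-M$, because $\varphi\leq\tp$. This term therefore becomes convex when $Mt^2/2$ is added.

The square-root term attains the maximum in $\lo0$ only at instants where $\|\b{b}\|\leq\rho_1\sin\tp$. Choose $\theta'$ slightly larger than $\tp$, so that \eqref{eq:share} still holds with $\theta'$. Near such an instant, $\|\b{b}\|\leq\rho_1\sin\theta'$, and \eqref{eq:root} with $\rho=\rho_1$ gives
\[
-\ddot w\leq\frac{\rho_3^2\sin^2\varphi}{\rho_1\cos^3\theta'}+\rho_4\sin\varphi\tan\theta'\leq M\,.
\]
Near every instant, $\lo0+Mt^2/2$ is thus a maximum of one or two convex functions. It is continuous and locally convex, and hence convex.

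\end{document}
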